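# A short proof of local stability for Newton-based stochastic extremum seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the local stability theorem of Liu and Krstic for Newton-based stochastic extremum seeking. As in their work, the theorem concerns the reduced (quasi-steady-state) system of a plant whose smooth equilibrium map has a nondegenerate maximum. The perturbations are small-amplitude sines of fast Ornstein–Uhlenbeck processes. The bound holds almost surely and in probability, on time intervals that grow as the noise gets faster. No averaging theorem is used. The published statement omits a fourth-derivative term from the equilibrium values of the Hessian estimate and its inverse, and an example shows that this term is needed. With it restored, the residual improves from $O(|a|^3)$ to $O(|a|^4)$, where $a$ is the vector of amplitudes.

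## 1. Introduction

Extremum seeking steers a system toward the optimum of an unknown map by perturbing the input and demodulating the output. Its stability theory goes back to Krstic and Wang (2000). Newton-based schemes, whose convergence rate is not dictated by the unknown Hessian, were developed for one input by Moase, Manzie, and Brear (2010) and for several inputs by Ghaffari, Krstic, and Nešić (2012).

The stochastic version is due to Liu and Krstic (2014), cited below as LK. Their main result, Theorem 4.1, establishes local stability of the reduced system for a dynamic plant. Their proof, the only one we know, has three parts. The equilibrium of the average system is computed by inserting a series with unknown coefficients into a multivariable Taylor expansion. The Jacobian is then expanded at this shifted equilibrium. Finally, a stochastic averaging theorem is imported from Liu and Krstic (2010, 2011), where random trajectories are compared with average trajectories.

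We replace these parts by two observations.

1. The average vector field extends smoothly to zero amplitude and is even in each amplitude. It is therefore enough to linearize at $a=0$, where the system is a simple cascade. The implicit function theorem supplies the equilibrium, and its expansion can be read off.
2. The error made by averaging the derivative of a quadratic Lyapunov function is the integral of one bounded Lipschitz test function along the noise. The ergodic theorem makes all such integrals small at once. No comparison of trajectories is needed.

Only textbook results are used. The radius of admissible initial conditions, the overshoot constant and the decay rate come out independent of the small amplitudes and of their ratios.

The statement in LK needs one correction. It measures the error from an approximate equilibrium that lacks a term of order $|a|^2$, and in that form it is false in general (Section 5). We prove it with this term included. Remark 4.1 recovers the printed statement whenever the term vanishes, and in all cases for the components other than the two Hessian-related matrices.

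The ingredients have precedents. McNamee, Nili Ahmadabadi, and Krstic (2025) deduce practical stability of deterministic schemes from their zero-amplitude limit. Williams (2026) writes demodulated averages exactly as smoothed gradients, which is close in spirit to Lemma 2.1. A fourth-derivative bias in randomized Hessian estimates is known in zeroth-order optimization (Feng & Wang, 2022). Applying a Lyapunov function of the average system to the original system is classical (see Teel, Peuteman, & Aeyels, 1999). Measuring the averaging error through occupation measures follows Artstein (2007).

Section 2 computes the averages of the demodulated signals. Section 3 illustrates the method on static maps, Section 4 proves the main theorem, and Section 5 gives the example. The probabilistic part of the proof is in Appendix A.

## 2. Perturbation signals and their averages

Throughout, smooth means $C^\infty$, matrices are regarded as vectors, and $|\cdot|$ is the Euclidean norm.

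Let $\chi_1,\dots,\chi_n$ be independent Ornstein–Uhlenbeck (OU) processes, $d\chi_i=-\chi_i\,dt+q_i\,dW_i$ with $q_i>0$. As in LK, the time constants are $\varepsilon_i=\varepsilon/c_i$, with fixed $c_i>0$ and $\varepsilon\in(0,\varepsilon_0)$. The noise enters only through
$$
s^\varepsilon(t)=\big(\sin\chi_i(c_it/\varepsilon)\big)_{i=1}^n\in Q:=[-1,1]^n .
$$
Write $\operatorname{Ave}$ for integration over $s\in Q$ against the invariant law of this process. Under this law the $s_i$ are independent and symmetric, each being the sine of a centered Gaussian variable of variance $q_i^2/2$.

Put $G_0(q_i)=\operatorname{Ave}s_i^2$, $G_1(q_i)=\operatorname{Ave}s_i^4$, and
$$
w_{i,0}=1,\qquad w_{i,1}=\frac{s_i}{G_0(q_i)},\qquad w_{i,2}=\frac{2\,(s_i^2-G_0(q_i))}{G_1(q_i)-G_0^2(q_i)} .
$$
Then $w_{i,k}$ has the parity of $k$, and
$$
\operatorname{Ave}(s_i^lw_{i,k})=0\quad(0\le l<k),\qquad \operatorname{Ave}(s_i^kw_{i,k})=k!. \tag{1}
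$$
For a multi-index $\alpha$ of order at most two, let $w_\alpha=\prod_iw_{i,\alpha_i}$. Given amplitudes $a_i>0$, the signals of LK are
$$
S_i=a_is_i,\qquad M_i=\frac{w_{e_i}}{a_i},\qquad N_{ik}=\frac{w_{e_i+e_k}}{a_ia_k},
$$
where $e_i$ is the $i$th unit vector. Note that $\operatorname{Ave}M=0$ and $\operatorname{Ave}N=0$.

For a smooth $v:\mathbb R^n\to\mathbb R$, every average that we need is one of the functions
$$
A_\alpha(z,a)=a^{-\alpha}\operatorname{Ave}\big(w_\alpha\,v(z+S)\big).
$$

**Lemma 2.1.** *The function $A_\alpha$ extends smoothly to all $(z,a)\in\mathbb R^n\times\mathbb R^n$, and the extension is even in each $a_j$. Locally uniformly in $z$,*
$$
A_\alpha(z,a)=\partial^\alpha v(z)+\sum_j\kappa_{j,\alpha_j}\,a_j^2\,\partial_j^2\partial^\alpha v(z)+O(|a|^4), \tag{2}
$$
*where $\kappa_{j,k}=\operatorname{Ave}(s_j^{k+2}w_{j,k})/(k+2)!$. If $v$ is quadratic and $\alpha\ne0$, then $A_\alpha=\partial^\alpha v$.*

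**Proof.** Let $k\in\{1,2\}$ and let $\phi$ be a smooth function of one variable. By (1), only the remainder in Taylor's formula survives averaging against $w_{i,k}$:
$$
a_i^{-k}\operatorname{Ave}\big(w_{i,k}\,\phi(z_i+a_is_i)\big)
=\operatorname{Ave}\Big(s_i^kw_{i,k}\int_0^1(1-\tau)^{k-1}\phi^{(k)}(z_i+\tau a_is_i)\,d\tau\Big).
$$
Apply this in each coordinate with $\alpha_i>0$. It expresses $A_\alpha$ as an integral of $\partial^\alpha v\big(z+(\tau_ia_is_i)_i\big)$, with $\tau_i=1$ when $\alpha_i=0$, against a product of signed weights. Each weight is independent of $a$, is even in $s_i$, and has total mass one by (1).

Differentiation under the integral gives smoothness, and the substitution $s_j\mapsto-s_j$ gives evenness. Hence the cubic Taylor polynomial in $a$ contains only $1,a_1^2,\dots,a_n^2$. Its coefficients are those in (2), since $\frac12\int_0^1(1-\tau)^{k-1}\tau^2\,d\tau=1/(k+2)!$ for $k=1,2$. If $\partial^\alpha v$ is affine, the integral equals $\partial^\alpha v(z)$. ∎

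Explicitly,
$$
\kappa_{j,0}=\frac{G_0(q_j)}2,\qquad \kappa_{j,1}=\frac{G_1(q_j)}{6G_0(q_j)},\qquad \kappa_{j,2}=\frac{\operatorname{Cov}(s_j^4,s_j^2)}{12\operatorname{Var}(s_j^2)}>0 .
$$

Lemma A.1 provides a deterministic horizon $T(\varepsilon)\to\infty$ and a random averaging error $\Delta_\varepsilon\to0$ a.s., both determined by the noise alone. Our bounds will hold, almost surely, on all of $[0,T(\varepsilon)]$ for every sufficiently small $\varepsilon$. This implies both types of conclusion in LK. The first violation time is at least $T(\varepsilon)$, so it tends to infinity a.s. The probability of no violation on $[0,T(\varepsilon)]$ tends to one by bounded convergence.

## 3. Newton algorithm for static maps

Consider the map $y=f^*+\frac12(\theta-\theta^*)^TH(\theta-\theta^*)$ with $H=H^T<0$, and the algorithm
$$
\theta=\hat\theta+S,\qquad \dot{\hat\theta}=-K\Gamma My,\qquad \dot\Gamma=h\Gamma-h\Gamma Ny\Gamma . \tag{3}
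$$
Here $K=\operatorname{diag}(k_1,\dots,k_n)>0$, $h>0$, and the signals are evaluated at $s^\varepsilon(t)$.

By Lemma 2.1, the average system for $\Lambda_1=(\tilde\theta,\tilde\Gamma)=(\hat\theta-\theta^*,\Gamma-H^{-1})$ is
$$
\dot{\tilde\theta}=-K\tilde\theta-K\tilde\Gamma H\tilde\theta,\qquad
\dot{\tilde\Gamma}=-h\tilde\Gamma-h\tilde\Gamma H\tilde\Gamma .
$$
The Euclidean product of this field with $\Lambda_1$ is at most $-\min\{h,k_1,\dots,k_n\}|\Lambda_1|^2+O(|\Lambda_1|^3)$. Lemmas A.1 and A.2 therefore give the following result, which contains Theorems 2.1 and 3.1 of LK.

**Theorem 3.1.** *Consider the quadratic map above under (3), and let $0<\gamma<\min\{h,k_1,\dots,k_n\}$. There is $r>0$ with the following property. For every $\delta>0$, almost surely, for all sufficiently small $\varepsilon$, every solution with $|\Lambda_1(0)|<r$ exists on $[0,T(\varepsilon)]$ and satisfies there*
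$$
|\Lambda_1(t)|\le|\Lambda_1(0)|e^{-\gamma t}+\delta .
$$

## 4. Newton algorithm for dynamic systems

LK consider a plant with state $x$ and smooth output $y=g(x)$. Under a feedback with parameter $\theta\in\mathbb R^n$, it has an exponentially stable equilibrium $x=l(\theta)$, with $l$ smooth. We use only the following part of their hypotheses.

**Assumption 4.1.** The function $v(z)=g(l(\theta^*+z))-g(l(\theta^*))$ is smooth, $\nabla v(0)=0$, and $H:=\nabla^2v(0)<0$.

**Step 1. Write the reduced system.** With the plant frozen at its equilibrium, the state $X=(\tilde\theta,\hat G,\Gamma,\hat H,\tilde\zeta)$ of the algorithm obeys
$$
\begin{aligned}
\dot{\tilde\theta}&=-K\Gamma\hat G,\\
\dot{\hat G}&=h_1\big[(v(\tilde\theta+S)-\tilde\zeta)M-\hat G\big],\\
\dot\Gamma&=h_0(\Gamma-\Gamma\hat H\Gamma),\\
\dot{\hat H}&=h_1\big[(v(\tilde\theta+S)-\tilde\zeta)N-\hat H\big],\\
\dot{\tilde\zeta}&=h_2\big[v(\tilde\theta+S)-\tilde\zeta\big],
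\end{aligned} \tag{4}
$$
where $K=\operatorname{diag}(k_i)>0$ and $h_0,h_1,h_2>0$. This is system (57) of LK, with $\Gamma=\tilde\Gamma_r+H^{-1}$ and $\hat H=\tilde H_r+H$. Their theorem, like ours, concerns this reduced system.

**Step 2. Extend the average system to zero amplitude.** Averaging leaves the first and third equations of (4) unchanged. The others become
$$
\dot{\hat G}_i=h_1(A_{e_i}-\hat G_i),\qquad
\dot{\hat H}_{ik}=h_1(A_{e_i+e_k}-\hat H_{ik}),\qquad
\dot{\tilde\zeta}=h_2(A_0-\tilde\zeta),
$$
with each $A_\alpha$ evaluated at $(\tilde\theta,a)$. Denote the average field by $\bar F(X,a)$.

By Lemma 2.1, $\bar F$ is smooth for all $a\in\mathbb R^n$ and even in each $a_j$. At $a=0$ the three filters above are driven by $\nabla v$, $\nabla^2v$ and $v$. Hence $X_0=(0,0,H^{-1},H,0)$ satisfies $\bar F(X_0,0)=0$.

**Step 3. Examine stability at zero amplitude.** The linearization $\dot u=Ju$, with $J=\partial_X\bar F(X_0,0)$, reads
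$$
\begin{aligned}
\dot u_1&=-KH^{-1}u_2, &\qquad \dot u_2&=h_1(Hu_1-u_2),\\
\dot u_4&=-h_1u_4+h_1\nabla^3v(0)[u_1], &\qquad \dot u_3&=-h_0u_3-h_0H^{-1}u_4H^{-1},\\
\dot u_5&=-h_2u_5 .
\end{aligned}
$$
This is a cascade, and its first line is equivalent to $\ddot u_1+h_1\dot u_1+h_1Ku_1=0$. The eigenvalues of $J$ are therefore $-h_0,-h_1,-h_2$ and the roots of $\lambda^2+h_1\lambda+h_1k_i$, $i=1,\dots,n$. All have negative real part. Denote the largest real part by $-\gamma^*$; it depends only on the gains.

Fix $\gamma\in(0,\gamma^*)$. The Lyapunov equation for the Hurwitz matrix $J+\gamma I$ gives an inner product $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$, such that $\langle u,Ju\rangle<-\gamma\|u\|^2$ for $u\neq0$. By continuity there are $\rho,a^*>0$ such that, for all $u$,
$$
\langle u,\partial_X\bar F(X,a)u\rangle\le-\gamma\|u\|^2\qquad\text{if }\|X-X_0\|\le2\rho,\ |a|<a^* . \tag{5}
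$$

**Step 4. Locate the equilibrium.** Since $J$ is invertible, the implicit function theorem gives a locally unique zero $X_a$ of $\bar F(\cdot,a)$ near $X_0$, depending smoothly on $a$. Decrease $a^*$ so that $X_a$ is defined and $\|X_a-X_0\|\le\rho$ for $|a|<a^*$. Integrating (5) along the segment from $X_a$ to $X$ gives
$$
\langle X-X_a,\bar F(X,a)\rangle\le-\gamma\|X-X_a\|^2\qquad\text{if }\|X-X_a\|\le\rho . \tag{6}
$$

By uniqueness $X_a$ is even in each $a_j$, so its first component $\tilde\theta_a$ is $O(|a|^2)$. For small $a$ the component $\Gamma_a$ is invertible. The equilibrium equations then say that $\hat G_a=0$, $\Gamma_a=\hat H_a^{-1}$, and
$$
A_{e_i}(\tilde\theta_a,a)=0,\qquad (\hat H_a)_{ik}=A_{e_i+e_k}(\tilde\theta_a,a),\qquad \tilde\zeta_a=A_0(\tilde\theta_a,a). \tag{7}
$$
With $\delta_{ij}$ the Kronecker symbol, define a vector $b$ and matrices $B,R$ by
$$
\begin{aligned}
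(Hb)_i&=-\sum_j\kappa_{j,\delta_{ij}}\,a_j^2\,\partial_i\partial_j^2v(0),\\
B_{ik}&=\sum_jb_j\,\partial_i\partial_k\partial_jv(0),\\
R_{ik}&=\sum_j\kappa_{j,\delta_{ij}+\delta_{kj}}\,a_j^2\,\partial_i\partial_k\partial_j^2v(0).
\end{aligned}
$$
Insert (2) into (7) and use $\tilde\theta_a=O(|a|^2)$. The first equation gives $\tilde\theta_a=b+O(|a|^4)$. The second then gives $\hat H_a=H+B+R+O(|a|^4)$, and the third gives $\tilde\zeta_a$. Altogether $|X_a-\bar X_a|\le C_0|a|^4$ for small $a$, with $C_0$ independent of $a$, where
$$
\bar X_a=\Big(b,\ \ 0,\ \ H^{-1}-H^{-1}(B+R)H^{-1},\ \ H+B+R,\ \ \tfrac12\sum_jH_{jj}G_0(q_j)a_j^2\Big). \tag{8}
$$

**Step 5. Return to the random system.** Put $\Lambda(t)=X(t)-\bar X_a$, and choose $c\ge1$ with $c^{-1/2}|u|\le\|u\|\le c^{1/2}|u|$. Let $r=\rho/(4\sqrt c)$, and decrease $a^*$ so that $C_0(a^*)^4\le r$. Then $|\Lambda(0)|<r$ implies $\|X(0)-X_a\|\le\rho/2$.

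For fixed positive amplitudes the right side of (4) is smooth in $(X,s)$, and (6) is the hypothesis of Lemma A.2. So there is $L=L(a)$ such that, once $L\Delta_\varepsilon<3\rho^2/4$, the solution exists on $[0,T(\varepsilon)]$ and satisfies there
$$
|\Lambda(t)|\le c|\Lambda(0)|e^{-\gamma t}+(c+1)C_0|a|^4+\sqrt{cL\Delta_\varepsilon}. \tag{9}
$$
Since $\Delta_\varepsilon\to0$ a.s., we have proved the main result.

**Theorem 4.1.** *Consider the reduced system (4) under Assumption 4.1. Let $0<\gamma<\gamma^*$, and let $\Lambda=X-\bar X_a$ with $\bar X_a$ given by (8). There are constants $a^*,r,c,C>0$ and a function $T:(0,\varepsilon_0)\to\mathbb N$, with $T(\varepsilon)\to\infty$ as $\varepsilon\to0$, such that for all positive amplitudes with $|a|<a^*$, all initial conditions with $|\Lambda(0)|<r$, and all $\delta>0$,*
$$
\lim_{\varepsilon\to0}\ \inf\big\{t\ge0:\ |\Lambda(t)|>c|\Lambda(0)|e^{-\gamma t}+\delta+C|a|^4\big\}=\infty\quad\text{a.s.},
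$$
*and*
$$
\lim_{\varepsilon\to0}P\big\{|\Lambda(t)|\le c|\Lambda(0)|e^{-\gamma t}+\delta+C|a|^4\ \ \forall t\in[0,T(\varepsilon)]\big\}=1 .
$$

**Remark 4.1 (the printed statement).** In the notation of LK, $b_i=\sum_jc^i_{jj}a_j^2$ and $B=\sum_{i,j}W^ic^i_{jj}a_j^2$. Their error vector $\Lambda_2$ is thus $\Lambda$ with $R$ deleted from (8), and their residual is $O(|a|^3)$.

(i) If all $\partial_i\partial_k\partial_j^2v(0)$ vanish, then $\Lambda_2=\Lambda$, and Theorem 4.1 is their statement with a smaller residual.

(ii) In general $|\Lambda_2-\Lambda|=O(|R|)$. After decreasing $r$ and $a^*$, both limits hold for $\Lambda_2$ with residual $O(|R|+|a|^4)=O(|a|^2)$. Section 5 shows that this order cannot be improved in general.

(iii) The components $\pi X=(\tilde\theta,\hat G,\tilde\zeta)$ always obey the printed bound. They form a closed block of the cascade in Step 3, and $\pi\bar F(X,a)=0$ whenever $\pi X=\pi X_a$. Choose an inner product for this block as in Step 3, and integrate along a segment with $\Gamma,\hat H$ held fixed. For small $\rho$ and $a^*$, this gives (6) with $\pi$ applied to every vector. The solution stays in the ball by Lemma A.2, so the computation in that lemma applies to $\|\pi(X-X_a)\|^2$. It yields (9), with new constants, for $\pi\Lambda=\pi\Lambda_2$.

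## 5. Example

We show that $R$ cannot be omitted. Take $n=1$ and the plant
$$
\dot x=-x+\theta,\qquad y=-\tfrac12x^2-x^4,
$$
which satisfies all the hypotheses of LK. Here $H=-1$, $b=B=0$, and $R=-24\kappa_{1,2}a^2\ne0$.

Start (4) from $\Lambda_2(0)=0$, so that $|\Lambda(0)|=\sqrt2\,|R|$. With the constants of Theorem 4.1, fix $t_0$ such that $\sqrt2\,ce^{-\gamma t_0}\le\frac14$. Let $a<a^*$ be so small that $\sqrt2\,|R|<r$ and $Ca^4\le|R|/8$, and take $\delta=|R|/8$. Almost surely, for all small $\varepsilon$, the theorem gives $|\Lambda(t_0)|\le|R|/2$. Therefore
$$
|\Lambda_2(t_0)|\ge|\hat H(t_0)-H|\ge|R|/2=12\kappa_{1,2}a^2 .
$$
The printed bound, with $\delta=a^3$, would give $|\Lambda_2(t_0)|=O(a^3)$ whatever its constants $r,c,\gamma$. For small $a$ it therefore fails, both almost surely and in probability.

## 6. Conclusions

Local stability of the reduced Newton scheme follows from Taylor's formula, one linearization at zero amplitude, and a scalar inequality along each sample path. The argument corrects the equilibrium of the Hessian estimator and gives a fourth-order residual. For small enough amplitudes it attains any rate below $\gamma^*$, a number fixed by the gains alone. Like the original theorem, it makes no claim about non-local stability or about the unreduced closed loop.

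## Appendix A. Multi-input averaging along sample paths

For $m\in\mathbb N$, $t\in[0,m]$ and continuous $\psi:[0,m]\times Q\to\mathbb R$, set
$$
I_\varepsilon(t,\psi)=\int_0^t\big[\psi(\tau,s^\varepsilon(\tau))-\operatorname{Ave}\psi(\tau,\cdot)\big]\,d\tau ,
$$
$$
D_\varepsilon(m)=\sup\big\{|I_\varepsilon(t,\psi)|:\ t\le m,\ \sup|\psi|\le1,\ \operatorname{Lip}\psi\le1\big\}.
$$

**Lemma A.1.** *There is a deterministic $T:(0,\varepsilon_0)\to\mathbb N$ such that, as $\varepsilon\to0$, $T(\varepsilon)\to\infty$ and $\Delta_\varepsilon:=D_\varepsilon(T(\varepsilon))\to0$ a.s.*

**Proof.** The stationary version of the OU process $(\chi_i(c_it))_i$ is mixing, hence ergodic. Changing its initial value changes the path by an exponentially decaying term, which does not affect long-time averages of Lipschitz functions. Birkhoff's theorem therefore shows that, almost surely, for every monomial $p(s)$ and all $t$,
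$$
I_\varepsilon(t,p)=\varepsilon\int_0^{t/\varepsilon}\big[p(s^1(u))-\operatorname{Ave}p\big]\,du\to0 . \tag{A.1}
$$
Fix such a path. For $k\ge1$, integration by parts and dominated convergence give
$$
I_\varepsilon(t,\tau^kp)=t^kI_\varepsilon(t,p)-k\int_0^t\tau^{k-1}I_\varepsilon(\tau,p)\,d\tau\to0 .
$$
Since $|I_\varepsilon(t,\psi)|\le2m\sup|\psi|$, the Weierstrass theorem extends the convergence to every continuous $\psi$. The set of pairs $(t,\psi)$ defining $D_\varepsilon(m)$ is compact by the Arzelà–Ascoli theorem, and $I_\varepsilon$ is Lipschitz on it uniformly in $\varepsilon$. So the convergence is uniform on this set, that is, $D_\varepsilon(m)\to0$ a.s. for each $m$.

Choose $\nu_m$ strictly decreasing to $0$ with
$$
P\Big\{\sup_{\varepsilon\le\nu_m}D_\varepsilon(m)>1/m\Big\}\le2^{-m}.
$$
The suprema are measurable, because by continuity they can be taken over countable sets. Put $T=m$ on $(\nu_{m+1},\nu_m]$ and $T=1$ above $\nu_1$. The Borel–Cantelli lemma completes the proof. ∎

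**Lemma A.2.** *Let $F:\mathbb R^d\times Q\to\mathbb R^d$ be locally Lipschitz, and let $\rho,\gamma>0$. Suppose that, for some inner product and some $X^*$,*
$$
\langle X-X^*,\operatorname{Ave}F(X,\cdot)\rangle\le-\gamma\|X-X^*\|^2\quad\text{on }\mathcal B=\{\|X-X^*\|\le\rho\}.
$$
*Then there is a constant $L$ with the following property. Whenever $L\Delta_\varepsilon<3\rho^2/4$, every solution of $\dot X=F(X,s^\varepsilon(t))$ with $\|X(0)-X^*\|\le\rho/2$ exists and stays in $\mathcal B$ on $[0,T(\varepsilon)]$, and satisfies there*
$$
\|X(t)-X^*\|\le e^{-\gamma t}\|X(0)-X^*\|+\sqrt{L\Delta_\varepsilon}.
$$

**Proof.** Take $X^*=0$. Suppose that $X$ stays in $\mathcal B$ on $[0,t]$, where $t\le T(\varepsilon)$. Define
$$
\psi(\tau,s)=2e^{-2\gamma(t-\tau)}\langle X(\tau),F(X(\tau),s)\rangle\qquad(\tau\le t),
$$
and $\psi(\tau,s)=\psi(t,s)$ for $\tau>t$.

The field $F$ is bounded and Lipschitz on $\mathcal B\times Q$, and in particular $X$ has bounded speed. Hence $\sup|\psi|$ and $\operatorname{Lip}\psi$ are at most a constant $L$ that does not depend on $t$, $\varepsilon$, $X(0)$ or the sample path. By hypothesis, for $\tau\le t$,
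$$
\frac d{d\tau}\Big[e^{-2\gamma(t-\tau)}\|X(\tau)\|^2\Big]\le\psi(\tau,s^\varepsilon(\tau))-\operatorname{Ave}\psi(\tau,\cdot).
$$
The right side integrates to $I_\varepsilon(t,\psi)\le L\Delta_\varepsilon$. This holds although $\psi$ depends on the path, because $\Delta_\varepsilon$ is a supremum over all test functions. Thus
$$
\|X(t)\|^2\le e^{-2\gamma t}\|X(0)\|^2+L\Delta_\varepsilon<\rho^2 .
$$
So $X$ cannot reach the boundary of $\mathcal B$ by time $T(\varepsilon)$. It therefore exists, and obeys this inequality, on all of $[0,T(\varepsilon)]$. Taking square roots gives the claim. ∎

**Remark A.1 (fixed Wiener processes).** We hold $\chi$ fixed as $\varepsilon\to0$, as in system (57) and the averaging theorem of LK. One may instead take $s^\varepsilon=\sin\eta^\varepsilon$, where $\varepsilon_i\,d\eta_i^\varepsilon=-\eta_i^\varepsilon\,dt+\sqrt{\varepsilon_i}\,q_i\,dW_i$, with $W$ and the initial value held fixed. All results remain true. Only the limit in (A.1) needs a new argument, and it suffices to treat each rational $t$. Below, $C$ denotes constants independent of $\varepsilon$.

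The initial value changes $I(\varepsilon):=I_\varepsilon(t,p)$ by $O(\varepsilon)$, so take it to be zero. Then
$$
\eta_i^\varepsilon(\tau)=q_i\varepsilon_i^{-1/2}\int_0^\tau e^{-(\tau-u)/\varepsilon_i}\,dW_i(u),
$$
which is pathwise smooth in $\varepsilon$ by integration by parts. The Itô isometry bounds the second moments of $\eta^\varepsilon$ and $\varepsilon\partial_\varepsilon\eta^\varepsilon$ uniformly, so $E\,I'(\varepsilon)^2\le C/\varepsilon^2$.

The integrand $\phi(\tau)$ of $I$ is bounded. Comparison with a stationary solution started at time $\tau$ gives, for $\tau'\ge\tau$,
$$
\big|E[\phi(\tau')\mid\eta^\varepsilon(\tau)]\big|\le C\,(1+|\eta^\varepsilon(\tau)|)\,e^{-(\min_ic_i)(\tau'-\tau)/\varepsilon}.
$$
Hence $E\,I(\varepsilon)^2\le C\varepsilon$. By the Cauchy–Schwarz inequality,
$$
E\int_0^1|(I^2)'|\,d\varepsilon\le C\int_0^1\varepsilon^{-1/2}\,d\varepsilon<\infty .
$$
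So $I^2$ has an almost sure limit as $\varepsilon\to0$, and this limit is zero by Fatou's lemma.
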